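# Large Deviations from the Marčenko–Pastur Law: The Speed under a Finite Variance and the Rate for Regular Heavy Tails

Claude

*Autonomous unpublished manuscript*

The probability of a fixed deviation from the Marčenko–Pastur law is studied for sample covariance matrices with i.i.d. real entries, dimension $p$ and sample size $n\ge p$, where $p/n\to y\in(0,1]$. For every entry distribution with mean zero and variance one, the logarithm of this probability is determined up to constant factors. For distributions that are not sub-Gaussian and satisfy a regularity condition on the tail, a full large deviation principle with an explicit rate function is proved on the compactified half-line. It covers regularly varying, lognormal and Weibull tails. For a power tail of index $\alpha>2$, a uniform deviation larger than $\varepsilon\in(0,1)$ has probability $n^{-(\alpha/2-1+o(1))\varepsilon p}$. After rescaling, the principle extends to regularly varying tails of index 2 with infinite variance.

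*AMS subject classifications:* Primary 60B20, 60F10; Secondary 62H10.

*Key words and phrases:* Sample covariance matrix, Marčenko–Pastur law, large deviations, heavy tails, information-plus-noise model.

## 1. Introduction

Consider a $p\times n$ matrix $X$ whose entries are independent copies of a real variable $\xi$ with
$$E\xi=0,\qquad E\xi^2=1.\tag{1.1}$$
The dimension $p=p(n)$ is assumed to satisfy
$$p\le n,\qquad p/n\to y,\quad 0<y\le 1,\qquad\text{as } n\to\infty.\tag{1.2}$$
Write $F_p^{(n)}$ for the cumulative distribution function (c.d.f.) of the eigenvalues of $XX^T/n$. Write $F_y$ for the law of Marčenko and Pastur [16], with density
$$\frac{\sqrt{(s-a)(b-s)}}{2\pi ys},\qquad a<s<b,\qquad a=(1-\sqrt y)^2,\quad b=(1+\sqrt y)^2 .$$

Jonsson [15, Theorems 2.1 and 3.1] proved that $F_p^{(n)}(x)\to F_y(x)$ in probability when $\xi$ is normal, or has a finite fourth moment. By Yin [18], condition (1.1) is enough. The subject of this paper is how fast the probability of a deviation tends to zero.

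Several upper bounds are available. Guionnet and Zeitouni [12] obtained bounds of the form $\exp(-cn^2)$ for entries that are bounded or satisfy a logarithmic Sobolev inequality. Guntuboyina and Leeb [13] proved concentration of the form $\exp(-cn)$ without moment conditions. Dinh and Vu [8] gave estimates under a fourth moment condition.

Exact rates were first found for normal entries, by Ben Arous and Guionnet [3] for Wigner matrices and by Hiai and Petz [14] for Wishart matrices. Bordenave and Caputo [5] treated Wigner matrices with Weibull tails, $-\log P(|\xi|>t)\sim ct^\alpha$, $0<\alpha<2$. The closest earlier result is due to Groux [10], who proved the corresponding large deviation principle for sample covariance matrices. Sparse Wigner matrices are studied by Augeri [1], and power tails of index below 2 by Bordenave, Guionnet and Male [6]. For a survey, see Guionnet [11]. We know of no earlier determination of the speed for a general law (1.1), or of the rate for power tails of index at least 2.

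The results are expressed in terms of
$$T(t)=P(\xi^2\ge t),\qquad H(t)=\log\frac1{tT(t)}\in[0,\infty],$$
$$\theta=\theta_n=\min\Big\{1,\ \inf_{1\le t\le n}\frac{1+H(t)}t\Big\},\qquad v=v_n=np\,\theta_n.\tag{1.3}$$
By (1.1), $H(t)\to\infty$ as $t\to\infty$. The sequence $\theta_n$ is non-increasing. Its limit is positive exactly when $\xi$ is *sub-Gaussian*, that is, when $Ee^{c\xi^2}<\infty$ for some $c>0$. Some values of $v$ are shown in Table I.

**TABLE I**

| Tail of $\xi$ | Speed $v$ |
|---|---|
| sub-Gaussian | of order $np$ |
| $-\log P(\lvert\xi\rvert>t)\sim t^2/\log t$ | $\sim 2np/\log n$ |
| $-\log P(\lvert\xi\rvert>t)\sim ct^\alpha$, $0<\alpha<2$ | $\sim cpn^{\alpha/2}$ |
| $-\log P(\lvert\xi\rvert>t)\sim c(\log t)^2$ | $\sim (c/4)\,p(\log n)^2$ |
| $-\log P(\lvert\xi\rvert>t)\sim\alpha\log t$, $\alpha>2$ | $\sim(\alpha/2-1)\,p\log n$ |
| $P(\lvert\xi\rvert>t)\sim ct^{-2}(\log t)^{-\gamma}$, $\gamma>1$ | $\sim\gamma p\log\log n$ |

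Section 2 gives the large deviation principle at speed $v$ for regular tails that are not sub-Gaussian. Groux's theorem is the third row of the table. Section 3 shows that $v$ is the correct speed for every law (1.1), however irregular. For sub-Gaussian or irregular tails we determine this order only, and not the constant. Section 4 treats a case with infinite variance.

The separation of the large entries, which then act as a signal added to noise, is the idea of Bordenave and Caputo [5]. That a diagonal arrangement of these entries is the cheapest one goes back to Groux [10] in the Weibull case. We also use the concentration argument of [12], and Lindeberg's method in the form given by Chatterjee [7]. Two further features appear here. For power tails, the number of possible positions of the large entries changes the rate. For nearly Gaussian tails, a diagonal arrangement can be too expensive, and we replace it by incidence matrices of projective spaces.

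*Notations.* Let $\mathcal P$ be the compact space of probability laws on $[0,\infty]$, with the weak topology. For $F,G\in\mathcal P$ put $F(x)=F([0,x])$ and
$$m_F(z)=\int\frac{dF(s)}{s-z},\qquad d(F,G)=\max_{1\le u\le2}|m_F(-u)-m_G(-u)|,\qquad \|F-G\|=\sup_{x<\infty}|F(x)-G(x)|,$$
where the integrand is 0 at $s=\infty$. The distance $d$ is continuous, and it separates points by analyticity. Hence it metrizes $\mathcal P$.

The functionals $\|F-F_y\|$ and $\sup_x(F(x)-F_y(x))$ are continuous on $\mathcal P$. Indeed, $F_y$ is continuous with bounded support, so both are uniformly approximated by maxima over a finite grid. The grid can be chosen among the continuity points of any given $F$.

For a $p\times n$ matrix $W$, let $F[W]$ be the c.d.f. of the eigenvalues of $WW^T/n$, and let $|W|^2=\sum W_{ij}^2$. The interlacing and Hoffman–Wielandt inequalities for singular values [2, Appendix A] give
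$$d(F[W],F[W'])\le\|F[W]-F[W']\|\le\frac{\operatorname{rank}(W-W')}p,\qquad d(F[W],F[W'])\le\frac{|W-W'|}{\sqrt{np}}.\tag{1.4}$$

A positive measurable function $f$ is *regularly varying* of index $\rho$ if $f(st)/f(t)\to s^\rho$ as $t\to\infty$, for every $s>0$. It is *slowly varying* if $\rho=0$. We use three facts from [4, Section 1.5]:

- The convergence is uniform for $s$ in compact subsets of $(0,\infty)$.
- For each $\delta>0$, $f(t')/f(t)\le2\max\{(t'/t)^{\rho+\delta},(t'/t)^{\rho-\delta}\}$ when $t$ and $t'$ are large (Potter's bound).
- If $\rho<0$ and $f$ is locally bounded away from 0 and $\infty$, then $\inf_{1\le s\le t}f(s)\sim f(t)$.

The letters $c,C$ denote positive constants which may change from line to line.

## 2. Large Deviation Theorems for the C.D.F.

Let $N$ be a $p\times n$ matrix of independent standard normal variables. We use the following case of a theorem of Dozier and Silverstein [9, Theorem 1.1]. Suppose that $M$ is non-random and that $F[M]$ converges to a probability law $\nu$ on $[0,\infty)$. Then $F[N+M]$ converges almost surely to a non-random law $G_\nu$, depending only on $\nu$ and $y$. For $\operatorname{Im}z>0$, its transform $m=m_{G_\nu}(z)$ satisfies
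$$\frac m{1+ym}=m_\nu(\omega),\qquad \omega=z(1+ym)^2-(1-y)(1+ym).\tag{2.1}$$
In particular $G_{\delta_0}=F_y$. Lemma 2.1 below extends $\nu\mapsto G_\nu$ to a continuous one-to-one map of $\mathcal P$ into itself.

**THEOREM 2.1.** *Assume* (1.1) *and* (1.2). *Let $\xi$ have a fixed law that is not sub-Gaussian, and let $H$ be regularly varying of index $\kappa$, so that $0\le\kappa\le1$. If $\kappa=0$, assume also that*
$$\limsup_{t\to\infty}T(\lambda t)/T(t)<1\qquad\text{for every }\lambda>1.\tag{2.2}$$
*Define*
$$I(F)=\int s^\kappa\,d\nu(s)\quad\text{if }F=G_\nu,\ \nu\in\mathcal P,\qquad\qquad I(F)=\infty\quad\text{otherwise},$$
*where $s^0$ means the indicator of $(0,\infty]$. Then, for every closed $\mathcal C\subset\mathcal P$ and every open $\mathcal O\subset\mathcal P$,*
$$\limsup_{n\to\infty}\frac1v\log P(F_p^{(n)}\in\mathcal C)\le-\inf_{\mathcal C}I,\qquad \liminf_{n\to\infty}\frac1v\log P(F_p^{(n)}\in\mathcal O)\ge-\inf_{\mathcal O}I.$$
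*If $\kappa<1$, then $v\sim pH(n)$.*

*Remark* 2.1. For $\kappa>0$, condition (2.2) is automatic, because $H(\lambda t)-H(t)\to\infty$. Every law (1.1) with a regularly varying tail satisfies the hypotheses with $\kappa=0$, and so does a standardized lognormal law. Nothing is assumed about the signs of the large entries.

When $\kappa=0$, the rate is the relative rank of the signal. Mass can then escape to infinity at a finite cost, which is the reason for working on $[0,\infty]$.

*Proof of Theorem* 2.1. The last assertion follows from the third fact on regular variation, applied to $(1+H(t))/t$. The rest of the proof is divided into five lemmas. The first three make no use of regular variation.

For a $p\times n$ matrix $W$ put
$$\hat W=\frac1{\sqrt n}\begin{pmatrix}0&W\\W^T&0\end{pmatrix}.$$
For $\zeta=i\sqrt u$, $1\le u\le2$, we have
$$\operatorname{tr}(\hat W-\zeta)^{-1}=2\zeta p\,m_{F[W]}(-u)-(n-p)/\zeta.\tag{2.3}$$

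**LEMMA 2.1.** *The map $\nu\mapsto G_\nu$ extends to a continuous one-to-one map of $\mathcal P$ into itself. Equation* (2.1) *holds for all $\nu\in\mathcal P$ and $z<0$, and $G_\nu(\{\infty\})=\nu(\{\infty\})$. Moreover,*
$$e_n=\sup_M\,d\big(EF[N+M],\,G_{F[M]}\big)\to0,$$
*the supremum being taken over all non-random $p\times n$ matrices.*

*Proof.* Let $d_1$ be the $L^1$ Wasserstein distance on $\mathcal P$ for the metric $|\arctan\sqrt s-\arctan\sqrt t\,|$. It also metrizes $\mathcal P$. We first show that
$$d\big(EF[N+M],EF[N+M']\big)\le C\,d_1(F[M],F[M']).\tag{2.4}$$

By the orthogonal invariance of $N$, we may take $M$ and $M'$ diagonal, with decreasing entries $\sqrt{nt_i}$ and $\sqrt{nt_i'}$. Put $R=(\hat N+\hat M-\zeta)^{-1}$ and $R_0=(\hat M-\zeta)^{-1}$, and define $R'$, $R_0'$ in the same way from $M'$. The resolvent identity gives
$$R-R'=(\mathrm{Id}-R\hat N)(R_0-R_0')(\mathrm{Id}-\hat NR').$$
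The outer factors have operator norm at most $1+\|\hat N\|_{\rm op}$, which has a bounded second moment. Since $\hat M$ and $\hat M'$ have common eigenvectors, the trace norm of the middle factor is at most $2\sum_i|\arctan\sqrt{t_i}-\arctan\sqrt{t_i'}|$. Now (2.3) gives (2.4).

Letting $n\to\infty$, we get $d(G_\nu,G_{\nu'})\le Cd_1(\nu,\nu')$ for laws on $[0,\infty)$. These laws are dense in $\mathcal P$, so the map extends continuously.

Given any sequence of matrices $M$, pass to a subsequence along which $F[M]\to\nu\in\mathcal P$. Compare it, by (2.4), with a sequence $M'$ such that $F[M']$ tends to a law on $[0,\infty)$ close to $\nu$. This shows that $EF[N+M]\to G_\nu$. Hence $e_n\to0$.

For $z<0$ we have $m\ge0$ and $\omega\le z$. So (2.1) extends by continuity, first to such $z$ and then to all $\nu$. As $z\to-\infty$, $\omega$ varies continuously and $\omega/z\to1$. Thus $G_\nu$ determines $m_\nu$ on a half-line, and therefore determines $\nu$. Multiplying (2.1) by $-z$ and letting $z\to-\infty$ shows that $G_\nu$ and $\nu$ give the same mass to $[0,\infty)$. ∎

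**LEMMA 2.2.** *Let $Y$ have i.i.d. entries with mean 0, variance 1 and $Y_{ij}^2\le K$. For every non-random $M$ and $0<\delta\le1$,*
$$P\Big(d\big(F[Y+M],G_{F[M]}\big)>\delta+C\sqrt{K/n}+e_n\Big)\le\frac C\delta\exp\Big(-\frac{c\delta^2np}K\Big),$$
*where $c$ and $C$ are absolute constants.*

*Proof.* By (2.3), the third derivative of $m_{F[W]}(-u)$ with respect to one entry of $W$ is at most $6p^{-1}n^{-3/2}$ in absolute value. Replace the $np$ entries of $Y$ by those of $N$, one at a time. The first two moments agree and $E|Y_{ij}|^3\le\sqrt K$, so Taylor's formula gives
$$d(EF[Y+M],EF[N+M])\le C\sqrt{K/n}.$$

By splitting its second derivative into positive and negative parts, we can write $x\mapsto(x^2+u)^{-1}$ as a difference of two even convex functions. Their Lipschitz constants are bounded uniformly for $1\le u\le2$. For convex $\psi$, the map $W\mapsto\operatorname{tr}\psi(\hat W)$ is convex. Hence $m_{F[Y+M]}(-u)$ is a difference of two convex functions of $Y$, each with Lipschitz constant $C/\sqrt{np}$.

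Talagrand's inequality [17, Theorem 6.6] implies that a convex $L$-Lipschitz function of independent variables bounded by $\sqrt K$ deviates from its mean by more than $t$ with probability at most $C\exp(-ct^2/(KL^2))$. Apply this for $u$ in a grid of mesh $\delta/4$. Since $m_F(-u)$ is 1-Lipschitz in $u\in[1,2]$, the lemma follows. ∎

From now on, $M$ denotes the matrix of large entries,
$$M_{ij}=X_{ij}\,1(X_{ij}^2>K),\qquad K\ge1.$$

**LEMMA 2.3.** *Let $\xi$ be any real variable, and suppose that for some $\beta\le1/10$,*
$$P(\xi^2>K)\le\beta,\qquad|E\xi1(\xi^2\le K)|\le\beta,\qquad|1-E\xi^21(\xi^2\le K)|\le\beta.\tag{2.5}$$
*Then, for $0<\delta\le1$ and with absolute constants,*
$$P\Big(d\big(F_p^{(n)},G_{F[M]}\big)>C\big(\delta+\sqrt\beta+\sqrt{K/n}\big)+e_n\Big)\le\frac C\delta\exp\Big(-\frac{c\delta^2np}K\Big).$$

*Proof.* Put $Y_{ij}=X_{ij}$ if $X_{ij}^2\le K$. Otherwise let $Y_{ij}$ be a fresh copy of $\xi$ conditioned on $\xi^2\le K$. Then $Y$ has i.i.d. entries and is independent of $M$. By (2.5), its entries have mean $O(\beta)$ and variance $1+O(\beta)$, and the variance exceeds $1/2$. Let $Y^\circ$ be the matrix of the standardized entries. Conditionally on $M$, Lemma 2.2 applies to $Y^\circ+M$, with $CK$ in place of $K$.

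The matrix $V=X-Y^\circ-M$ has the i.i.d. entries
$$V_{ij}=Y_{ij}-Y_{ij}^\circ-Y_{ij}1(M_{ij}\ne0).$$
They satisfy $EV_{ij}^2\le C\beta$ and $V_{ij}^2\le K'=CK$. Since $E\exp(V_{ij}^2/K')\le\exp(2EV_{ij}^2/K')$,
$$P\big(|V|^2>(2C\beta+\delta^2)np\big)\le\exp(-\delta^2np/K').$$
An application of (1.4) finishes the proof. ∎

Under (1.1), the inequalities (2.5) hold with
$$\beta=\beta(K)=E\xi^21(\xi^2>K).$$
Consequently, for a fixed law (1.1), every $\delta>0$ and every sufficiently large fixed $K$, there is a $c>0$ such that
$$P\big(d(F_p^{(n)},G_{F[M]})>\delta\big)\le e^{-cnp}\qquad\text{for large }n.\tag{2.6}$$

In the setting of the theorem, $\theta\to0$ and $n\theta\to\infty$. In particular $v=o(np)$, so it remains to study $F[M]$. For $R\ge1$ put
$$\varphi_R(s)=\min\{Rs,\ \min(s,R)^\kappa\}.$$
This function is continuous and concave, vanishes at 0 and is constant on $[R,\infty]$. It increases to $s^\kappa$ as $R\to\infty$.

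**LEMMA 2.4.** *Under the hypotheses of the theorem, with* (2.2) *omitted, we have for every $r>0$*
$$\limsup_{n\to\infty}\frac1v\log P\Big(\int\varphi_R\,dF[M]\ge r\Big)\le-r+Re^R\beta(K).$$

*Proof.* The diagonal of $MM^T$ is obtained from its eigenvalues by a doubly stochastic matrix. The concavity and subadditivity of $\varphi_R$ therefore give
$$p\int\varphi_R\,dF[M]\le\sum_i\varphi_R\Big(\sum_jM_{ij}^2/n\Big)\le\sum_{i,j}\varphi_R(M_{ij}^2/n).\tag{2.7}$$

Next we check that, uniformly for $1/\theta\le t\le Rn$,
$$n\theta\,\varphi_R(t/n)\le(1+o(1))(1+H(t)).\tag{2.8}$$
Fix a small $\eta>0$. For $t\ge\eta n$, use $n\theta\le1+H(n)$, $\varphi_R(s)\le s^\kappa$ and uniform convergence. For $t<\eta n$ and $\kappa=1$, the left side is at most $\theta t$, which is at most $1+H(t)$ by (1.3). For $t<\eta n$ and $\kappa<1$, the left side is at most $Rt(1+H(n))/n$. This is at most $1+H(t)$ by Potter's bound, if $\eta$ is small enough. Thus (2.8) holds.

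Fix $0<\gamma<\gamma'<1$. Put $Z=\min(\xi^2,Rn)$ and
$$A=\gamma n\theta\,\varphi_R(\xi^2/n)=\gamma n\theta\,\varphi_R(Z/n).$$
On $\{\xi^2\le1/\theta\}$ we have $A\le R\theta\xi^2\le R$. Therefore
$$E(e^A-1)1(K<\xi^2\le1/\theta)\le Re^R\theta\beta(K).$$

On $\{\xi^2>1/\theta\}$ we use $U=T(Z)$, which satisfies $P(U\le u)\le u$ for all $u$. By (2.8), for large $n$,
$$e^A\le e\,(ZU)^{-\gamma'}\le e\,(\theta/U)^{\gamma'}.$$
Since $P(\xi^2>1/\theta)=o(\theta)$, it follows that
$$Ee^A1(\xi^2>1/\theta)\le\frac e{1-\gamma'}\,\theta^{\gamma'}P(\xi^2>1/\theta)^{1-\gamma'}=o(\theta).$$

By (2.7), independence and Markov's inequality, the probability in the lemma is at most
$$\exp\{-\gamma rv+(Re^R\beta(K)+o(1))v\}.$$
Let $\gamma\to1$. ∎

Put $\nu_r=(1-r)\delta_0+r\delta_\infty$, $0\le r\le1$.

**LEMMA 2.5.** *Under the hypotheses of the theorem, let $\mathcal U$ be an open neighbourhood of $\nu\in\mathcal P$. For every sufficiently large $K$,*
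$$\liminf_{n\to\infty}\frac1v\log P(F[M]\in\mathcal U)\ge-\int s^\kappa d\nu.$$
*If $\kappa=0$ and $\nu=\nu_r$, condition* (2.2) *is not needed.*

*Proof.* Rounding $s$ down to a finite grid does not increase $\int s^\kappa d\nu$. So we may suppose that $\nu$ has finite support in $[0,\infty)$. Fix $\lambda>1$ close to 1. By (2.2) and Remark 2.1,
$$\log P(t\le\xi^2<\lambda t)=-H(t)-\log t+O(1),\qquad t\to\infty.\tag{2.9}$$

(i) *The case $\kappa<1$.* Choose points $s_1,\dots,s_p$ in the support of $\nu$ whose empirical law tends to $\nu$. Let $s_1,\dots,s_k$ be the positive ones, and let $s_*>0$ be a lower bound for the positive points of the support. For each injection $j:\{1,\dots,k\}\to\{1,\dots,n\}$, consider the event that

- $ns_i\le X_{i,j(i)}^2<\lambda ns_i$ for $i\le k$;
- at all other positions $X_{il}^2<ns_*$, and the sum of $M_{il}^2$ over these positions is at most $4\beta(K)np$.

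These events are disjoint, and there are at least $(n/e)^k$ of them. Since $nT(ns_*)\to0$, the inequalities $X_{il}^2<ns_*$ hold together with probability $e^{-o(p)}$. Given that they hold, the bound on the sum has probability at least $1/2$, by Markov's inequality. By (2.9), the union of the events has probability at least
$$e^{-O(p)}\prod_{i\le k}nP(ns_i\le\xi^2<\lambda ns_i)=\exp\Big\{-pH(n)\Big(\int s^\kappa d\nu+o(1)\Big)\Big\}.$$

On each event, compare $M$ with the matrix having the entries $\pm\sqrt{ns_i}$ at the positions $(i,j(i))$, with the signs of $X$, and zeros elsewhere. By (1.4),
$$d(F[M],\nu)\le(\sqrt\lambda-1)\max_i\sqrt{s_i}+2\sqrt{\beta(K)}+o(1).$$
So $F[M]\in\mathcal U$ if $\lambda$ is close to 1 and $K$ is large.

For $\kappa=0$ and $\nu=\nu_r$, argue directly as follows. Take $k=\lfloor rp\rfloor$ and a large fixed $s_*$, and replace the first requirement by $X_{i,j(i)}^2\ge ns_*$. Since $\log(nT(ns_*))\sim-H(n)$, the probability is at least $\exp\{-(r+o(1))pH(n)\}$, without (2.2). On these events $F[M]$ is within $2\sqrt{\beta(K)}$ of a law with mass $1-k/p$ at 0 and the rest on $[s_*,\infty)$. It therefore belongs to $\mathcal U$ when $s_*$ and $K$ are large.

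(ii) *The case $\kappa=1$.* Choose $t=t_n\in[1,n]$ with $(1+H(t))/t\sim\theta$. Then $t\to\infty$. Fix a large prime $q$, and define $l\ge1$ by $q^{l-1}\le n/t<q^l$.

Let $B$ be the incidence matrix of points and hyperplanes in the $l$-dimensional projective space over the field with $q$ elements. Its order is
$$h=1+q+\dots+q^l\le2qn/t=o(p).$$
Each row contains $k=1+q+\dots+q^{l-1}$ ones, and two different rows have $k-q^{l-1}$ ones in common. Hence $h-1$ eigenvalues of $BB^T$ equal $q^{l-1}$.

For $s$ in the support of $\nu$, put $t_s=ns/q^{l-1}$. If $s>0$, then $st\le t_s<sqt$. By uniform convergence, $H(t_s)\sim\theta t_s$, and also $\log t_s=o(H(t_s))$. By (2.9), we can choose a sign $\sigma_s$ such that
$$P\big(1\le\sigma_s\xi/\sqrt{t_s}<\sqrt\lambda\big)\ge\exp\{-(1+o(1))\theta t_s\}.$$

Form a block diagonal $p\times n$ matrix $D$ with $\lfloor\nu(\{s\})p/h\rfloor$ blocks $\sigma_s\sqrt{t_s}\,B$ for each $s>0$, and zeros elsewhere. Then
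$$d(F[D],\nu)\le\frac1q+o(1),\qquad|D|^2\le\frac q{q-1}\,np\int s\,d\nu.$$
Require that $1\le X_{ij}/D_{ij}<\sqrt\lambda$ wherever $D_{ij}\neq0$, and that the sum of $M_{ij}^2$ over the other positions be at most $2\beta(K)np$. This event has probability at least $\frac12\exp\{-(1+o(1))\theta|D|^2\}$. On it,
$$|M-D|\le(\sqrt\lambda-1)|D|+\sqrt{2\beta(K)np}.$$
By (1.4), $F[M]\in\mathcal U$ if $\lambda$ is close to 1 and $K$ and $q$ are large. Letting $q\to\infty$ gives the assertion. ∎

We can now complete the proof of the theorem. Let $\mathcal C$ be closed and $0<r<\inf_{\mathcal C}I$. There is an integer $R$ such that
$$d(G_\nu,\mathcal C)\le1/R\quad\text{implies}\quad\int\varphi_R\,d\nu\ge r.$$
Otherwise a limit point $\nu$ of counterexamples would satisfy $G_\nu\in\mathcal C$ and $\int\varphi_R\,d\nu\le r$ for every $R$, and so $I(G_\nu)\le r$. Apply (2.6) with $\delta=1/R$, and then Lemma 2.4. Letting $K\to\infty$ and $r\uparrow\inf_{\mathcal C}I$ gives the upper bound. Condition (2.2) has not been used for this.

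Next let $G_\nu\in\mathcal O$ with $I(G_\nu)<\infty$. By Lemma 2.1, there are $\delta>0$ and a neighbourhood $\mathcal U$ of $\nu$ such that $\mathcal O$ contains every law within $\delta$ of some $G_{\nu'}$ with $\nu'\in\mathcal U$. By (2.6), for large $K$,
$$P(F_p^{(n)}\in\mathcal O)\ge P(F[M]\in\mathcal U)-e^{-cnp}.$$
Since $v=o(np)$, Lemma 2.5 gives the lower bound. ∎

For $\kappa=0$, the variational problems for uniform and pointwise deviations can be solved. For $0\le r\le1$ define
$$F_{y,r}(x)=\int_0^x\frac{\sqrt{\big((s-a)(b-s)-4rys\big)_+}}{2\pi ys}\,ds .$$
For fixed $x$ this is continuous in $r$, and strictly decreasing as long as it is positive. Also $F_{y,0}(x)=F_y(x)$ and $F_{y,1}(x)=0$.

**THEOREM 2.2.** *Assume* (1.1) *and* (1.2), *and let $\xi$ have a fixed law for which $H$ is slowly varying. Put $\pi_n=nP(\xi^2\ge n)$.*

(i) *For $0<\varepsilon<1$,*
$$P\big(\|F_p^{(n)}-F_y\|>\varepsilon\big)=\pi_n^{(\varepsilon+o(1))p}.$$

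(ii) *For $0<u<F_y(x)$,*
$$P\big(F_p^{(n)}(x)\le u\big)=\pi_n^{(r+o(1))p},$$
*where $r\in(0,1)$ is the unique solution of $F_{y,r}(x)=u$.*

The proof rests on a monotonicity property.

**LEMMA 2.6.** *If $\mu_0,\mu_1\in\mathcal P$ and $\mu_1(x)\le\mu_0(x)$ for all $x$, then $G_{\mu_1}(x)\le G_{\mu_0}(x)$ for all $x$. Moreover, $G_{\nu_r}(x)=F_{y,r}(x)$ for $x<\infty$.*

*Proof.* For the first assertion we may, by continuity, take $\mu_0$ and $\mu_1$ with bounded supports. Put $\mu_\tau=(1-\tau)\mu_0+\tau\mu_1$. The laws $G_{\mu_\tau}$ then have bounded supports too.

Let $\operatorname{Im}z>0$, $m=m_{G_{\mu_\tau}}(z)$ and $g=1+ym$. The left side of (2.1) has positive imaginary part, so $\omega=\omega_\tau(z)$ lies in the upper half-plane. Write (2.1) as $\Phi=0$, where
$$\Phi(g,z,\tau)=\frac{1-1/g}y-m_{\mu_\tau}\big(zg^2-(1-y)g\big).$$
Differentiation in $z$ gives $\Phi_g\,\partial_zg=g^2m_{\mu_\tau}'(\omega)$, whence
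$$\Phi_g\,\omega_\tau'(z)=g^2\big\{\Phi_g+(2zg-1+y)\,m_{\mu_\tau}'(\omega)\big\}=1/y.$$
In particular $\Phi_g\ne0$. Since $g$ is continuous in $\tau$, the implicit function theorem yields
$$\partial_\tau m=\big(m_{\mu_1}(\omega)-m_{\mu_0}(\omega)\big)\,\omega_\tau'(z).$$

Integrate over $0\le\tau\le1$ and along the vertical half-line from $z$ to infinity, where $\omega_\tau\to\infty$ uniformly in $\tau$. This gives
$$\int\log(s-z)\,d(G_{\mu_1}-G_{\mu_0})(s)=\int_0^1\!\!\int\log(t-\omega_\tau(z))\,d(\mu_1-\mu_0)(t)\,d\tau.$$
The function $\operatorname{Im}\log(t-\omega)$ increases with $t$, so the right side has non-negative imaginary part. When $z$ tends to a common continuity point $x$, the imaginary part of the left side tends to $-\pi(G_{\mu_1}(x)-G_{\mu_0}(x))$. The first assertion follows.

For $\nu=\nu_r$, equation (2.1) becomes
$$yzm^2+(z-1+y)m+1-r=0,$$
first for $z<0$ and then, by analytic continuation, in the upper half-plane. Its discriminant is $(z-a)(z-b)+4ryz$, and its roots are bounded near each point of $(0,\infty)$. Stieltjes inversion gives the density of $F_{y,r}$ on $(0,\infty)$. There is no atom at 0, since $G_{\nu_r}(0)\le G_{\delta_0}(0)=0$. ∎

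*Proof of Theorem* 2.2. Here $v\sim p\log(1/\pi_n)$. The upper bound of Theorem 2.1 was proved without (2.2), and so was the lower bound near each $G_{\nu_r}$.

If $I(G_\nu)=r'$, then $\nu_{r'}(x)\le\nu(x)\le\delta_0(x)$ for all $x$. By Lemma 2.6,
$$F_{y,r'}(x)\le G_\nu(x)\le F_y(x).\tag{2.10}$$
The difference $F_y-F_{y,r'}$ is non-decreasing, and its limit is $G_{\nu_{r'}}(\{\infty\})=r'$.

It follows that $I\ge\varepsilon$ on the closed set $\{\|F-F_y\|\ge\varepsilon\}$. The open set $\{\|F-F_y\|>\varepsilon\}$ contains $G_{\nu_{r'}}$ for every $r'>\varepsilon$. This proves (i).

For (ii), the set $\{F:F(x-)\le u\}$ is closed. On it $I\ge r$, by (2.10) and the continuity of $F_{y,r'}$. The set $\{F:F(x)<u\}$ is open and contains $G_{\nu_{r'}}$ for every $r'>r$. ∎

**EXAMPLE 2.1.** Let $\xi$ be a standardized Student variable with $\alpha>2$ degrees of freedom. More generally, let (1.1) hold with $P(|\xi|>t)=t^{-\alpha+o(1)}$, $\alpha>2$. Then, for $0<\varepsilon<1$,
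$$\frac1{p\log n}\log P\big(\|F_p^{(n)}-F_y\|>\varepsilon\big)\to-\Big(\frac\alpha2-1\Big)\varepsilon.$$

## 3. Bounds for the C.D.F. without Regularity Conditions

In the first theorem of this section the law of $\xi$ may depend on $n$, and $H$, $\theta$, $v$ are computed from the $n$th law. We assume Lindeberg's condition,
$$E\xi^21(\xi^2>\delta n)\to0\qquad\text{for every }\delta>0,\tag{3.1}$$
which holds for every fixed law (1.1).

**THEOREM 3.1.** *Assume* (1.1), (1.2) *and* (3.1), *and let $0<\varepsilon<1$. There are positive constants $c$ and $C$, depending only on $\varepsilon$ and $y$, such that for all large $n$,*
$$e^{-Cv}\le P\big(\|F_p^{(n)}-F_y\|>\varepsilon\big)\le e^{-cv}.$$

*Remark* 3.1. For a fixed law, the normal speed $np$ is thus attained if and only if $\xi$ is sub-Gaussian. The theorem also covers sparse matrices. If $\xi=\pm\sqrt{n/k}$ with probability $k/(2n)$ each and $\xi=0$ otherwise, where $k\le n$ and $k\to\infty$, then $v=pk$.

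*Proof.* (i) *The upper bound.* For $t\le\delta n$ we have $(1+H(t))/t\ge1/(\delta n)$. For $t>\delta n$, $H(t)\to\infty$ uniformly, by (3.1). Hence $n\theta\to\infty$. By (1.3),
$$T(t)\le e^{1-\theta t}/t,\qquad1\le t\le n.$$

Take $K=A/\theta$, where $A\ge1$ is a constant, so that $K/n\to0$. Put $Z=\min(\xi^2,n)1(\xi^2>K)$. Integration by parts gives
$$\beta(K)\le KT(K)+\int_K^nT(t)\,dt+E\xi^21(\xi^2>n)\le2e^{1-A}+o(1),$$
$$Ee^{\theta Z/2}-1\le e^{A/2}T(K)+\frac\theta2\int_K^ne^{\theta t/2}T(t)\,dt\le2\theta e^{1-A/2}.$$

Given a small $\delta>0$, choose $A=A(\delta)$ so that $2e^{1-A/2}\le\delta^2/4$. By Markov's inequality, outside an event of probability at most $e^{-\delta^2v/4}$,
$$\sum_{i,j}\min(M_{ij}^2,n)\le\delta^2np.$$
In that case at most $\delta^2p$ entries of $M$ have square larger than $n$, and the squares of the others sum to at most $\delta^2np$. So $d(F[M],\delta_0)\le\delta^2+\delta$ by (1.4).

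By Lemma 2.3, for large $n$ we also have $d(F_p^{(n)},G_{F[M]})\le C\delta$, outside an event of probability $C\delta^{-1}\exp(-c\delta^2v/A)$. The maps $\nu\mapsto G_\nu$ and $F\mapsto\|F-F_y\|$ are continuous. Hence these two estimates imply $\|F_p^{(n)}-F_y\|\le\varepsilon$ when $\delta=\delta(\varepsilon,y)$ is small. As $v\to\infty$, the upper bound follows.

(ii) *A lower bound of the form $e^{-Cnp}$.* Let $0<h<1$. Since $P(|\xi|\le2)\ge3/4$, some interval of length $h$ has probability at least $h/7$. If all entries lie in this interval, then $X$ is within $h\sqrt{np}$ of a constant matrix. By (1.4), $d(F_p^{(n)},\delta_0)\le h+1/p$. For small $h=h(\varepsilon,y)$ and large $n$ we obtain
$$P\Big(\sup_x\big(F_p^{(n)}(x)-F_y(x)\big)>\varepsilon\Big)\ge(h/7)^{np}.\tag{3.2}$$
Let $R=R(\varepsilon,y)\ge1$ be the constant chosen below. For those $n$ with $\theta\ge1/(8R)$, inequality (3.2) is the required bound.

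(iii) *The lower bound when $\theta<1/(8R)$.* Choose $t\in[1,n]$ with $1+H(t)\le2\theta t$. Then $t>4R$.

Put $J=\lceil1+H(t)/\log2\rceil$, so that $J\le2e^{H(t)}$. Markov's inequality gives $T(2^Jt)\le T(t)/2$. So for some $t'\ge t$,
$$P(t'\le\xi^2<2t')\ge\frac{T(t)}{2J}\ge\frac{e^{-2H(t)}}{4t}.$$

Put $q=R/t<1/4$, and define a new law $Q$ under which the entries are again i.i.d. With probability $q$, an entry is distributed as $\xi$ conditioned on $t'\le\xi^2<2t'$. With probability $1-q$, it is distributed as $\xi$ conditioned on $\xi^2<t$. Since $P(\xi^2<t)\ge1-q$, the relative entropy of $Q$ with respect to $P$ is at most
$$np\,q\log\big(4Re^{2H(t)}\big)\le C_R\,v.\tag{3.3}$$

The two components of the mixture have second moments at least $t'$ and at most 1, respectively. Hence the variance of an entry under $Q$ satisfies
$$\sigma^2\ge q(1-q)(\sqrt{t'}-1)^2\ge qt'/6\ge R/6.$$
Let $Y$ be the matrix of the entries standardized under $Q$. Then $Y_{ij}^2\le8t'/\sigma^2\le48n/R$. Lemma 2.2, with zero signal and $\delta=R^{-1/2}$, shows that $d(F[Y],F_y)\le C/\sqrt R$ with $Q$-probability at least $1/2$ for large $n$. Also $X-\sigma Y$ has rank at most one, so
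$$F_p^{(n)}(b)\le F[Y](6b/R)+1/p.$$

Choose $R$ so large that $F_y(6b/R)<(1-\varepsilon)/2$, and that $d(F,F_y)\le C/\sqrt R$ implies $\|F-F_y\|<(1-\varepsilon)/4$. Then the event $\mathcal E=\{F_p^{(n)}(b)<1-\varepsilon\}$ has $Q(\mathcal E)\ge1/2$ for large $n$. On this event $\|F_p^{(n)}-F_y\|>\varepsilon$.

The relative entropy in (3.3) is at least $Q(\mathcal E)\log(1/P(\mathcal E))-\log2$. Therefore $P(\mathcal E)\ge\frac14e^{-2C_Rv}$, and the proof is complete. ∎

Heavy tails make deviations cheaper in one direction only. In the other direction, two moments already give the normal speed.

**THEOREM 3.2.** *Assume* (1.2), *and let $\xi$ have any fixed law* (1.1). *If a closed set $\mathcal C\subset\mathcal P$ contains no law of the form $G_\nu$, then $P(F_p^{(n)}\in\mathcal C)\le e^{-cnp}$ for some $c>0$ and all large $n$. Moreover, for $0<\varepsilon<1$ and all large $n$,*
$$e^{-Cnp}\le P\Big(\sup_x\big(F_p^{(n)}(x)-F_y(x)\big)>\varepsilon\Big)\le e^{-cnp},$$
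*where $c$ and $C$ may depend on $\varepsilon$, $y$ and the law of $\xi$.*

*Proof.* The set $\{G_\nu:\nu\in\mathcal P\}$ is compact, so it lies at a positive distance from $\mathcal C$. The first assertion thus follows from (2.6). By Lemma 2.6, $G_\nu\le F_y$ for every $\nu$. Hence the first assertion applies to the closed set $\{F:\sup_x(F(x)-F_y(x))\ge\varepsilon\}$. The lower bound is (3.2). ∎

## 4. Entries with Infinite Variance

We now drop (1.1). Let $\eta$ be a real variable with $E\eta^2=\infty$, such that $P(|\eta|\ge t)$ is regularly varying of index $-2$. By Karamata's theorem [4, Section 1.5], the function $V(t)=E\eta^21(|\eta|\le t)$ is slowly varying, and $t^2P(|\eta|\ge t)/V(t)\to0$.

Choose $b_n\to\infty$ with $nV(b_n)/b_n^2\to1$, and let the entries of $X$ be independent copies of $\xi=\eta\sqrt n/b_n$. Put
$$\pi_n=nP(|\eta|\ge b_n),\qquad w=\log(1/\pi_n),$$
so that $w\to\infty$.

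**THEOREM 4.1.** *Under these conditions and* (1.2), *the two bounds of Theorem* 2.1 *hold with $\kappa=0$ and with the speed $pw$ in place of $v$. Both conclusions of Theorem* 2.2 *hold as well.*

*Proof.* For large $n$ we have $\sqrt n\le b_n\le n$ and $w=O(\log n)$. Take $K=n/w^2$. Potter's bound gives
$$nP(\xi^2>K)=nP(|\eta|>b_n/w)\le2w^3e^{-w}\to0.\tag{4.1}$$

We have $E\xi^21(\xi^2\le n)\to1$ and $E|\xi|\to0$. Also $E\xi^21(K<\xi^2\le n)\le nP(\xi^2>K)\to0$. So (2.5) holds with $\beta\to0$. By Lemma 2.3, the estimate (2.6) holds with right side $\exp(-cpw^2)$, which is negligible at the speed $pw$.

For $\kappa=0$, the quantity $p\int\varphi_R\,dF[M]$ is at most the number of non-zero entries of $M$, by (2.7). This number is binomial. By (4.1), it is at least $rp$ with probability at most
$$\big(2e\,w^3e^{-w}/r\big)^{rp}=e^{-(r+o(1))pw}.$$
This replaces Lemma 2.4.

In part (i) of the proof of Lemma 2.5, require $X_{il}^2\le K$ at all positions other than the $k$ chosen ones. By (4.1), this has probability $e^{-o(p)}$, and it makes $M$ vanish at those positions. For the chosen positions, regular variation gives
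$$nP(ns\le\xi^2<\lambda ns)\sim s^{-1}(1-\lambda^{-1})e^{-w}.$$
Thus Lemma 2.5 holds with the speed $pw$ and the present $K$. The remaining steps in the proofs of Theorems 2.1 and 2.2 use only these three estimates and the properties of $G_\nu$. ∎

**EXAMPLE 4.1.** For Student's distribution with two degrees of freedom, $b_n^2\sim n\log n$ and $\pi_n\sim1/\log n$. Hence, for $0<\varepsilon<1$,
$$P\big(\|F_p^{(n)}-F_y\|>\varepsilon\big)=(\log n)^{-(\varepsilon+o(1))p}.$$

*A Note on the Case $p>n$*

The matrices $XX^T$ and $X^TX$ have the same non-zero eigenvalues. If $F_n^{(p)}$ is the c.d.f. belonging to $X^TX/p$, then
$$F_p^{(n)}(x)=1-\frac np+\frac np\,F_n^{(p)}\Big(\frac{nx}p\Big),\qquad x\ge0.$$
A limit ratio $1<y<\infty$ is therefore handled by applying the theorems to $X^T$.
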